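# A Cycle Criterion for Systems of Quasi-Variational Inequalities without Uniform Coercivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aussel and Sultana solved quasi-variational inequalities with unbounded constraint sets under a coercivity condition that is uniform in the parameter. We determine how much of this uniformity is needed in a finite-dimensional system of such problems, coupled along a directed graph. Each block has a quasimonotone, locally upper sign-continuous operator and a continuous constraint map whose values are convex with non-empty interior. Each is assumed coercive locally uniformly in its parameter. Suppose that the blocks have unique solutions for each parameter. Then all continuous couplings are solvable if and only if, after deletion of the uniformly coercive blocks, the cycles of each strong component share a block whose solution tends to infinity along no path of parameters. Without uniqueness, we find the exact, and stronger, pattern of such assumptions that guarantees a solution. For locally coercive $N$-player generalized Nash games with continuous quasiconvex costs and continuous convex constraints, solvability under all couplings is equivalent to uniform coercivity of at least $N-2$ players together with the path condition for at least $N-1$.

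*Keywords:* Quasi-variational inequality, Coercivity conditions, Product constraint maps, Directed cycles, Nash equilibrium

*MSC:* 49J40, 47H10, 91A10, 05C20

## 1. Introduction

Given a closed convex set $D\subseteq\mathbb R^n$ and maps $T:D\rightrightarrows\mathbb R^n$ and $K:D\rightrightarrows D$, the quasi-variational inequality asks for $x\in K(x)$ and $x^*\in T(x)$ such that $\langle x^*,y-x\rangle\ge0$ for all $y\in K(x)$. To treat unbounded constraint sets, Aussel and Sultana [4] assume that a single radius $\rho>0$ satisfies, for every parameter $p$,

$$
\begin{gathered}
K(p)\cap\bar B(0,\rho)\neq\emptyset,\quad\text{and}\quad \forall x\in K(p)\setminus\bar B(0,\rho)\ \ \exists y\in K(p):\\
\|y\|<\|x\|\ \text{ and }\ \langle x^*,x-y\rangle\ge0\ \ \forall x^*\in T(x).
\end{gathered}\tag{1}
$$

They use the same uniformity for product constraint maps and for generalized Nash equilibrium problems (GNEP). They also point out that their comparison of coercivity and solvability stops short of the equivalence known for variational inequalities [5].

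Later results keep a common radius. Cotrina, Hantoute and Svensson [8] require coercivity only at the fixed points of $K$, but all values of $K$ must still meet one ball. Products of quasimonotone operators were studied by Aussel, Cao Van and Salas [1]. Sultana and Valecha [16, Theorem 3.3] treat them with unbounded constraints, assuming every factor to be uniformly coercive.

We ask which factors need this assumption. Uniform coercivity passes from $K$ to $K\circ\varphi$ for every continuous $\varphi$, so a theorem based on it solves all these reparametrized problems at once. We therefore fix a directed graph recording which blocks depend on which, and ask when *every* continuous coupling along that graph has a solution. Necessity is always meant in this sense.

The answer involves a weaker property, *path coercivity*: the least norm of a solution tends to infinity along no path of parameters. A ring of any length needs only one path coercive block, whereas three mutually dependent blocks may fail even when all three are path coercive. Theorems 1 and 2 give the exact criterion, on every graph, for blocks with unique solutions. Theorem 3 identifies the strictly stronger criterion that guarantees solvability without uniqueness.

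For one block, the argument combines two classical ideas. The first is the Leray–Schauder continuation principle [12], which also underlies the theory of exceptional families (see [10]). The second is Klee's use of rays to build maps without fixed points [11]; see also [9] and Okhezin's work on rayless spaces [14]. The role of acyclic dependence graphs is classical as well [15]. Our contribution is the classification for several blocks.

Section 2 fixes the terminology. Subsection 3.1 introduces the coercivity conditions, Subsection 3.2 proves existence, and Subsection 3.3 constructs the unsolvable systems. Section 4 treats games. It also shows, by an example, that uniformity cannot simply be replaced by the path condition in [4, Theorem 5].

## 2. Preliminaries

All spaces are finite-dimensional and Euclidean. Open and closed balls are written $B(x,\rho)$ and $\bar B(x,\rho)$. A set-valued map $S:P\rightrightarrows C$ is *closed* if its graph is closed in $P\times C$.

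Let $C\subseteq\mathbb R^n$ be convex and $T:C\rightrightarrows\mathbb R^n$. The map $T$ is

- *quasimonotone* if $\langle x^*,y-x\rangle>0$ implies $\langle y^*,y-x\rangle\ge0$, for all $x^*\in T(x)$ and $y^*\in T(y)$;
- *pseudomonotone* if the same conclusion follows from $\langle x^*,y-x\rangle\ge0$;
- *upper sign-continuous* if $\sup_{x^*\in T(x)}\langle x^*,y-x\rangle\ge0$ whenever $\langle z^*,y-x\rangle\ge0$ for all $z\in\,]x,y[$ and $z^*\in T(z)$;
- *locally upper sign-continuous* if each point has a convex neighbourhood $V$ in $C$ carrying an upper sign-continuous map $\Phi$ with non-empty compact convex values $\Phi(z)\subseteq T(z)\setminus\{0\}$.

For $Q\subseteq C$, put
$$S^*(T,Q)=\{x\in Q:\ \exists x^*\in T(x)\setminus\{0\},\ \langle x^*,y-x\rangle\ge0\ \ \forall y\in Q\}.$$

**Lemma 1** ([3, Lemma 2.1 and Proposition 2.1]). *If $T$ is quasimonotone and locally upper sign-continuous on a non-empty compact convex set $Q$, then $S^*(T,Q)\ne\emptyset$.*

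A function $r:P\to[0,\infty[$ *escapes* if $r(\gamma(t))\to\infty$ as $t\to\infty$ for some continuous $\gamma:[0,\infty[\,\to P$.

Graphs are finite and directed. If $u\to v$ is an arc, then $u$ is a *predecessor* of $v$ and $v$ is a *successor* of $u$. Walks and cycles follow the arcs, and a loop counts as a cycle. The subgraph of $G$ induced by $U$ is $G[U]$. The strong components of a graph can be listed in *topological order*, so that all arcs between different components point forward.

## 3. Main Results

### 3.1. Coercivity Conditions for Systems

**Definition 1.** Let $P$ be a non-empty convex set and $C$ a non-empty closed convex set. A *block* is a closed map $S:P\rightrightarrows C$ with non-empty convex values whose *radius*
$$r(p)=\min\{\|x\|:x\in S(p)\}$$
is locally bounded. The block is *uniformly coercive* if $r$ is bounded, and *path coercive* if $r$ does not escape.

Since $S$ is closed, $r$ is lower semi-continuous. A single-valued block is continuous, and so is its radius.

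The next proposition connects this definition with (1). Its proof follows arguments from [2, 4, 5].

**Proposition 1.** *Let $T:C\rightrightarrows\mathbb R^n$ be quasimonotone and locally upper sign-continuous. Let $K:P\rightrightarrows C$ be closed and lower semi-continuous, with convex values having non-empty interior. Put $S(p)=S^*(T,K(p))$, and let $\rho(p)\in[0,\infty]$ be the infimum of the radii satisfying (1). Then $S$ is closed and convex-valued, and*
$$\operatorname{dist}(0,S(p))\le\rho(p),$$
*with equality if $T$ is pseudomonotone. In particular, $S$ is a block whenever $\rho$ is locally bounded.*

*Proof.* We first show that a point $x\in K(p)$ belongs to $S(p)$ if and only if
$$\langle y^*,y-x\rangle\ge0\qquad\forall y\in\operatorname{int}K(p),\ \forall y^*\in T(y).\tag{2}$$
If $x\in S(p)$, the associated $x^*\neq0$ satisfies $\langle x^*,y-x\rangle>0$ on $\operatorname{int}K(p)$, and quasimonotonicity gives (2).

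Conversely, assume (2) and take $V$ and $\Phi$ at $x$. For $y\in V\cap\operatorname{int}K(p)$, the segment $]x,y[$ lies in $V\cap\operatorname{int}K(p)$. Hence $\max_{x^*\in\Phi(x)}\langle x^*,y-x\rangle\ge0$. By homogeneity and continuity this holds for all $y\in K(p)$. The minimax theorem then gives one $x^*\in\Phi(x)$ that works for all $y$.

By (2), $S(p)$ is convex. Let $x_k\in S(p_k)$ and $(p_k,x_k)\to(p,x)$, so that $x\in K(p)$. Any $y\in\operatorname{int}K(p)$ is interior to a simplex with vertices in $K(p)$. Lower semi-continuity and convexity give $y\in\operatorname{int}K(p_k)$ for large $k$. Thus (2) passes to the limit, and $S$ is closed.

Let $\rho$ satisfy (1), let $\rho'>\rho$, and put $Q=K(p)\cap\bar B(0,\rho')$. Lemma 1 gives $x\in S^*(T,Q)$, with an associated $x^*$. There is $y\in K(p)\cap B(0,\rho')$ with $\langle x^*,x-y\rangle\ge0$: take $y=x$ if $\|x\|<\rho'$, and use (1) otherwise. Then $y$ also minimizes $\langle x^*,\cdot\rangle$ on $Q$. It is a local, hence global, minimizer on $K(p)$. Therefore $x\in S(p)$, which proves the inequality.

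If $T$ is pseudomonotone and $y\in S(p)$, then $\langle x^*,x-y\rangle\ge0$ for all $x\in K(p)$ and $x^*\in T(x)$. So every $\rho>\|y\|$ satisfies (1). □

We call the blocks supplied by Proposition 1 *variational*.

**Example 1.** Take $P=C=[0,\infty[$, $T\equiv1$ and $K(p)=[s(p),\infty[$, so that $S(p)=\{s(p)\}$. For $s=0$ the block is uniformly coercive. For $s(p)=p\sin^2p$ it is path coercive but not uniformly coercive. For $s(p)=p$ it is not path coercive.

Let $G$ be a graph on $\{1,\dots,N\}$, with a block $S_v:P_v\rightrightarrows C_v$ of radius $r_v$ at each vertex. From now on $C=\prod_vC_v$. A *$G$-coupling* is a family of continuous maps $\varphi_v:C\to P_v$ such that $\varphi_v(x)$ depends only on the coordinates $x^u$ with $u\to v$. A *solution* of the coupling is a point $x\in C$ such that
$$x^v\in S_v(\varphi_v(x)),\qquad v=1,\dots,N.$$
For variational blocks, such a point solves the quasi-variational inequality with operator $\prod_vT_v$ and constraint map $\prod_vK_v\circ\varphi_v$. A system whose constraint maps depend directly on $x$ is obtained by taking the $\varphi_v$ to be coordinate projections.

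Let $U$ be the set of vertices that are not uniformly coercive. Call a cycle *critical* if all its vertices belong to $U$. We consider two conditions.

- $(C_G)$: in each strong component of $G[U]$, the critical cycles, if any, have a common path coercive vertex.
- $(C_G^+)$: in each strong component of $G$, the critical cycles, if any, have a common path coercive vertex.

Condition $(C_G^+)$ implies $(C_G)$.

### 3.2. Existence Results

**Theorem 1.** *Every $G$-coupling has a solution if either of the following holds:*

*(a) $(C_G^+)$ is satisfied;*

*(b) $(C_G)$ is satisfied and all radii $r_v$ are continuous.*

The proof uses two lemmas. For a given coupling, write $g_v=r_v\circ\varphi_v$. This function is lower semi-continuous. It is bounded whenever the coordinates $x^u$ with $u\to v$ stay bounded.

**Lemma 2.** *If a coupling has no solution, there is a closed, connected, unbounded set $\Gamma\subseteq C$ on which, for every $v$,*
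$$\|x^v\|\le g_v(x)+1.\tag{3}$$

*Proof.* Choose a continuous $h$ on $C$ with $h\ge g_v$ for all $v$, and put
$$\Psi(x)=\prod_v\big(S_v(\varphi_v(x))\cap\bar B(0,h(x))\big).$$
This map is closed and locally bounded, hence upper semi-continuous. It has non-empty compact convex values and no fixed point. We approximate it in the manner of Cellina [7], using points of least norm.

For $z\in C$, take $y_z\in\Psi(z)$ with $\|y_z^v\|=g_v(z)$ for all $v$. Put $\varepsilon_z=\min\{1,\frac12\operatorname{dist}(z,\Psi(z))\}$. Choose $\delta_z\in\,]0,\varepsilon_z]$ such that
$$\Psi(w)\subseteq\Psi(z)+B(0,\varepsilon_z)\qquad\forall w\in C\cap B(z,2\delta_z).$$
Let $(\lambda_i)$ be a locally finite partition of unity on $C$, with $\lambda_i$ supported in $B(z_i,\delta_{z_i})$. Define the continuous map $f=\sum_i\lambda_iy_{z_i}:C\to C$.

If $\lambda_i(x)>0$, then $y_x\in\Psi(z_i)+B(0,1)$, so $g_v(z_i)\le g_v(x)+1$. Consequently $\|f^v(x)\|\le g_v(x)+1$.

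Among the $z_i$ with $\lambda_i(x)>0$, let $z$ have the largest $\delta_z$. All of them lie in $B(z,2\delta_z)$, so $\operatorname{dist}(f(x),\Psi(z))<\varepsilon_z$. On the other hand, $\operatorname{dist}(x,\Psi(z))>2\varepsilon_z-\delta_z\ge\varepsilon_z$. Hence $f$ has no fixed point.

Let $c$ be the point of least norm in $C$, and put
$$\Sigma=\{x\in C:\ x\in[c,f(x)]\}.$$
This closed set contains $c$. Since $\|c^v\|\le\|f^v(x)\|$, inequality (3) holds on $\Sigma$. Let $\Gamma$ be the connected component of $c$ in $\Sigma$.

Suppose that $\Gamma$ is bounded. As a compact component of a locally compact metric space, it lies in a compact, relatively open set $\Sigma_0\subseteq\Sigma$. Choose a continuous, compactly supported $\tau:C\to[0,1]$ equal to $1$ on $\Sigma_0$ and to $0$ on $\Sigma\setminus\Sigma_0$. The self-map $x\mapsto c+\tau(x)(f(x)-c)$ of $C$ has bounded range. By Brouwer's theorem it has a fixed point $x$, which belongs to $\Sigma$. If $x\notin\Sigma_0$, then $x=c\in\Sigma_0$. If $x\in\Sigma_0$, then $x=f(x)$. Both are impossible. □

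**Lemma 3.** *Let $X$ be closed and convex, and let $g:X\to[0,\infty[$ be lower semi-continuous. If $g(x)\to\infty$ as $\|x\|\to\infty$ in some closed, connected, unbounded set $\Gamma\subseteq X$, then $g$ escapes.*

*Proof.* Each $z\in\Gamma$ has a neighbourhood $W_z=X\cap B(z,\delta)$, with $\delta\le1$, on which $g>g(z)-1$. Cover each compact set $\{z\in\Gamma:k\le\|z\|\le k+1\}$ by finitely many such neighbourhoods centred in it. This gives a cover $(W_{z_i})$ of $\Gamma$ with only finitely many centres in any bounded set.

The undirected intersection graph of this cover is infinite, locally finite and connected. By König's lemma there are distinct indices $i_0,i_1,\dots$ such that consecutive sets intersect. By convexity there is a polygonal path $\gamma$ with $\gamma([k,k+1])\subseteq W_{z_{i_k}}$. Since $\|z_{i_k}\|\to\infty$, we obtain $g(\gamma(t))\to\infty$. □

*Proof of Theorem 1.* Let $H\subseteq W$ be sets of vertices, with $W$ containing all predecessors of vertices of $H$. For $v\in H$, regard $g_v$ as a function on $X=\prod_{u\in W}C_u$.

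*Claim.* Let $\Gamma'\subseteq X$ be closed and connected. Suppose that (3) holds on $\Gamma'$ for $v\in H$, and that the coordinates in $W\setminus H$ are bounded on $\Gamma'$. If $G[H]$ is acyclic, or if its cycles have a common path coercive vertex $b$, then $\Gamma'$ is bounded.

In the acyclic case, (3) bounds the coordinates in $H$ one after another, in topological order. In the other case, the same argument applied to $H\setminus\{b\}$ shows that $\{x\in\Gamma':\|x^b\|\le M\}$ is bounded for every $M$. If $\Gamma'$ were unbounded, we would have $g_b(x)\ge\|x^b\|-1\to\infty$ as $\|x\|\to\infty$ in $\Gamma'$. By Lemma 3, $g_b$ would escape, and so would $r_b$. This proves the claim.

(a) We may solve the strong components of $G$ successively, in topological order, fixing the coordinates already found. So assume that $G$ is strongly connected. If there is no solution, take $\Gamma$ from Lemma 2. By (3), the coordinates outside $U$ are bounded on $\Gamma$. The claim, with $H=U$ and $W=\{1,\dots,N\}$, gives a contradiction.

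(b) If there is no solution, take $\Gamma$ again. Let $H$ be the first strong component of $G[U]$, in topological order, that has a coordinate unbounded on $\Gamma$. Let $W$ consist of $H$ and its predecessors. Each vertex of $W\setminus H$ lies outside $U$ or in an earlier component, so its coordinate is bounded on $\Gamma$.

Let $\Gamma'$ be the closure of the projection of $\Gamma$ onto $X$. It is connected and unbounded. By continuity of the radii, (3) holds on $\Gamma'$ for $v\in H$. This contradicts the claim. □

**Remark 1.** Take one vertex with a loop, $P=C=D$ and $\varphi=\mathrm{id}$. Proposition 1 and Theorem 1(a) then give Theorems 1 and 3 of [4], with boundedness of $\rho(\cdot)$ weakened to the requirement that it be locally bounded and not escape. Theorem 1 is not claimed to contain [4, Theorems 4 and 5] or the results of [8], whose hypotheses concern the joint problem.

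### 3.3. Systems without Solutions

In the next theorem the blocks are prescribed, and only the coupling is constructed.

**Theorem 2.** *Suppose that the blocks have bounded values. If $(C_G)$ fails, then some $G$-coupling has no solution. Boundedness of the values is unnecessary if $N=1$ or if $G$ is the complete graph without loops.*

We need a decomposition of the offending component. It is a form of the contraction of vertices with a single successor, used for cycle cutsets by Levy and Low [13].

**Lemma 4.** *Let $H$ be a strongly connected graph containing a cycle. Let $E$ be a set of vertices, none of which lies on all cycles. Then there are disjoint vertex sets $A_1,\dots,A_\ell$ ($\ell\ge0$) covering $E$, with roots $b_j\in A_j$, that have the following properties. Call a vertex* inner *if it belongs to some $A_j\setminus\{b_j\}$, and* free *if it belongs to no $A_j$.*

*(i) All successors of an inner vertex of $A_j$ lie in $A_j$, and no cycle consists of inner vertices.*

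*(ii) Every non-inner vertex has a free successor, or has successors in two different sets $A_j$.*

*Proof.* For $b\in E$, let $A(b)$ be the set of vertices from which every infinite walk visits $b$. Then $b\in A(b)$, and $A(b)\setminus\{b\}$ contains no cycle. A vertex other than $b$ belongs to $A(b)$ if and only if all its successors do.

Suppose that $u\in A(b)\cap A(b')$ with $b\ne b'$. Follow a walk from $u$ until it first meets $\{b,b'\}$, say at $b$. Every infinite continuation must visit $b'$. Thus $b\in A(b')$, and therefore $A(b)\subseteq A(b')$. Hence the distinct maximal sets $A_j=A(b_j)$ are disjoint. They cover $E$ and satisfy (i).

If (ii) fails at $q$, all successors of $q$ lie in one set $A_j$. Since $q$ is not inner, $q=b_j$. Take a shortest walk from $b_j$ to a cycle avoiding $b_j$, and then follow that cycle forever. The second vertex of this walk is not in $A_j$, a contradiction. □

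*Proof of Theorem 2.* Let $H$ be a strong component of $G[U]$ violating $(C_G)$. Apply Lemma 4, with $E$ the set of its path coercive vertices. Outside $H$, choose constant maps $\varphi_v$. For $w\in H$, put
$$m_w(x)=\max\{\|x^u\|:u\in H,\ u\to w\},\qquad\varphi_w(x)=\gamma_w(m_w(x)),$$
where the paths $\gamma_w:[0,\infty[\,\to P_w$ are constructed below. They will force the largest non-inner coordinate of a solution to be exceeded by another one.

*Step 1: free vertices.* If $w$ is free, then $r_w$ escapes along some path $\gamma$. Choose increasing times $\tau_i$ such that $r_w(\gamma(t))>i+1$ for $t\ge\tau_i$. Composing $\gamma$ with the piecewise affine map $i\mapsto\tau_i$ gives a path $\gamma_w$ such that
$$r_w(\gamma_w(m))>m\qquad\forall m\ge0.\tag{4}$$

*Step 2: scales.* A block with bounded values maps compact sets to bounded sets. Otherwise there would be $p_k\to p$ and $y_k,z_k\in S(p_k)$, with $(y_k)$ bounded and $\|z_k\|\to\infty$. A subsequence of the segments $[y_k,z_k]$ would then converge to a half-line in $S(p)$.

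Put $t_i=0$ for $i\le0$. Given $t_i$ with $i\ge0$, choose for each $w\in H$ a parameter $p_{w,i}$ such that $r_w(p_{w,i})>t_i$. This is possible because $H\subseteq U$. Then choose $t_{i+1}\ge t_i+1$ such that
$$S_w(\operatorname{conv}\{p_{w,0},\dots,p_{w,i}\})\subseteq\bar B(0,t_{i+1})\quad\text{for every inner }w.$$

*Step 3: the remaining paths.* If $\ell\le1$, take them constant. Suppose that $\ell\ge2$, and let $L=|H|$. By (i), the vertices of $A_j$ can be numbered by integers $d(w)\in\{0,\dots,L-1\}$ so that $d(u)<d(w)$ whenever $u$ is inner and $u\to w$.

For $w\in A_j$ and $k\ge1$ with $k\equiv j\pmod\ell$, put
$$I(w,k)=[\,t_{(k-\ell+1)L},\ t_{kL+d(w)}\,].$$
For fixed $w$ these intervals are disjoint, since $I(w,k+\ell)$ starts at $t_{(k+1)L}$. Let $\gamma_w$ equal $p_{w,kL+d(w)}$ on $I(w,k)$. Let it be affine between consecutive intervals and constant before the first. Every solution $x$ then satisfies
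$$m_w(x)\in I(w,k)\ \Longrightarrow\ \|x^w\|>t_{kL+d(w)},\tag{5}$$
$$w\text{ inner and }m_w(x)\le t_{kL+d(w)}\ \Longrightarrow\ \|x^w\|\le t_{kL+d(w)+1}.\tag{6}$$

*Step 4: there is no solution.* Suppose that $x$ is one. Let $M=\|x^q\|$ be the largest norm among the non-inner vertices of $H$. By (4), $q$ has no free successor. By (ii), $\ell\ge2$ and $q$ has successors in two different sets $A_j$.

Choose $i\ge0$ with $t_{iL}\le M<t_{(i+1)L}$. Some successor $w_0$ of $q$ lies in a set $A_j$ with $j\not\equiv i\pmod\ell$. Choose $k\equiv j\pmod\ell$ with $i+1\le k\le i+\ell-1$. Then
$$t_{(k-\ell+1)L}\le M<t_{kL}.\tag{7}$$

We show by induction on $d(w)$ that $m_w(x)\le t_{kL+d(w)}$ for all $w\in A_j$. A non-inner predecessor of $w$ in $H$ has norm at most $M$. An inner predecessor $u$ belongs to $A_j$ by (i) and has $d(u)<d(w)$. The induction hypothesis and (6) give $\|x^u\|\le t_{kL+d(w)}$, as required.

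Now let $w\in A_j$ have a predecessor in $H$ of norm at least $M$. By (7) and the bound just proved, $m_w(x)\in I(w,k)$. By (5), $\|x^w\|>M$. This applies first to $w_0$, and then successively along a walk in $A_j$ from $w_0$ to $b_j$, which exists by (i). Thus $\|x^{b_j}\|>M$, contradicting the definition of $M$.

Finally, boundedness of the values was used only at inner vertices. If $N=1$, or if $H$ is complete on two vertices, then $E=\emptyset$. If $H$ is complete on at least three vertices, then $A(b)=\{b\}$ for all $b\in E$. In these cases there are no inner vertices. □

**Corollary 1.** *Suppose that the blocks have bounded values and continuous radii, as happens when they are single-valued. Then every $G$-coupling has a solution if and only if $(C_G)$ holds.*

Without continuity of the radii, two critical cycles can obstruct solvability while communicating only through uniformly coercive blocks. This makes Theorem 1(a) optimal on every graph.

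**Theorem 3.** *Let $G$ be a graph, and let $V_0\subseteq V_1$ be sets of vertices. The following are equivalent.*

*(i) Every $G$-coupling has a solution whenever the blocks in $V_0$ are uniformly coercive and those in $V_1$ are path coercive.*

*(ii) The same holds for variational blocks with constant operators and bounded values.*

*(iii) In each strong component of $G$, the cycles avoiding $V_0$, if any, have a common vertex in $V_1$.*

*Proof.* Theorem 1(a) gives (iii) ⇒ (i), and (i) ⇒ (ii) is immediate. Suppose that (iii) fails in a strong component $G'$.

Assume first that the cycles of $G'$ avoiding $V_0$ intersect pairwise. They then lie in one strong component of $G-V_0$. Use the three blocks of Example 1 on $V_0$, on $V_1\setminus V_0$ and outside $V_1$, respectively. Condition $(C_G)$ fails, and Theorem 2 refutes (ii).

Otherwise, $G'$ contains two disjoint cycles $Z_1,Z_2$ avoiding $V_0$. For $y\in\,]0,1]$, put
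$$\psi_1(y)=\frac2y\sin^2\frac1y,\qquad\psi_2(y)=\frac2y\cos^2\frac1y,$$
and let $\psi_1(0)=\psi_2(0)=0$. Set $s_v=\psi_j$ for $v\in Z_j$, and $s_v=0$ for all other vertices.

*The blocks.* Let $P_v=[0,\infty[\,\times[0,1]^2$. For $p=(a,w_1,w_2)$, write $y=\min\{w_1,w_2\}$ and $\sigma_v(p)=\min\{a+1,s_v(y)\}$. Take $C_v=[0,\infty[^4$, $T_v\equiv(0,1,1,1)$ and
$$K_v(p)=\{(\xi,\eta,\omega_1,\omega_2)\in C_v:\ \xi\le a+1,\ \ \eta\ge y|\xi-\sigma_v(p)|,\ \ \omega_1\ge w_1,\ \ \omega_2\ge w_2\}.$$
Since $0\le\sigma_v\le a+1$, the function $y|\xi-\sigma_v(p)|$ is continuous even where $y=0$. Thus $K_v$ is closed and convex-valued. The points satisfying all inequalities strictly are dense in $K_v(p)$. Hence $K_v$ is lower semi-continuous and its values have non-empty interior. We have
$$S_v(p)=\begin{cases}\{(\sigma_v(p),0,w_1,w_2)\}&\text{if }y>0,\\ [0,a+1]\times\{(0,w_1,w_2)\}&\text{if }y=0.\end{cases}$$

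It follows that $r_v(p)\le\min\{a+1,s_v(y)\}+2$. The blocks outside $Z_1\cup Z_2$ are therefore uniformly coercive. The others are path coercive. Indeed, along an escaping path $y$ would eventually be positive and would tend to $0$. It would therefore meet zeros of $s_v$ at arbitrarily late times.

*The coupling.* Use constant maps outside $G'$. For $v\in Z_j$, let $v^-$ be its predecessor on $Z_j$ and set $a=\xi^{v^-}$. Set $a=0$ elsewhere in $G'$.

For $j=1,2$, fix $b_j\in Z_j$. At $b_j$, set $w_j=1/(1+\xi^{b_j^-})$. At any other $v\in G'$, set $w_j=\min\{1,\omega_j^u\}$, where $u$ precedes $v$ on a fixed shortest walk from $b_j$ to $v$.

Suppose that there is a solution. By induction on the distance from $b_j$, all vertices of $G'$ have the same parameter $w_j=1/(1+\xi^{b_j^-})$. They therefore share the same $y>0$, and
$$\xi^v=\min\{\xi^{v^-}+1,\ \psi_j(y)\}\qquad\forall v\in Z_j.$$
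The smallest of these numbers must equal $\psi_j(y)$, so they all do. Consequently
$$\frac1y=1+\max\{\psi_1(y),\psi_2(y)\}\ge1+\frac1y,$$
which is impossible. □

**Remark 2.** a) Apply the last construction to the graph with loops at $1$ and $2$ and arcs $1\leftrightarrow3\leftrightarrow2$, taking the loops as $Z_1,Z_2$. Condition $(C_G)$ holds, but there is no solution. Thus continuity of the radii cannot be removed from Theorem 1(b) or Corollary 1.

b) A path coercive block with semi-algebraic graph is uniformly coercive. Indeed, if $r$ is unbounded, the bounded semi-algebraic set
$$\Big\{\Big(\frac p{1+\|p\|},\frac1{1+r(p)}\Big):p\in P\Big\}$$
has a closure point with last coordinate $0$. By the curve selection lemma [6, Theorem 2.5.5], a continuous curve in the set tends to this point. Hence $r$ escapes.

For such blocks, $(C_G)$ and $(C_G^+)$ both say that every cycle contains a uniformly coercive block. In particular, for one pseudomonotone variational block with semi-algebraic data, the uniform condition of [4] is necessary for solvability under all reparametrizations.

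## 4. Application to GNEP

Consider $N\ge2$ players with non-empty closed convex strategy sets $C_\nu$, and write $C_{-\nu}=\prod_{i\ne\nu}C_i$. Given $x^{-\nu}$, player $\nu$ minimizes $\theta_\nu(\cdot,x^{-\nu})$ over $K_\nu(x^{-\nu})\subseteq C_\nu$. Let $Sol_\nu(x^{-\nu})$ be the set of minimizers. An *equilibrium* is a point with $x^\nu\in Sol_\nu(x^{-\nu})$ for all $\nu$.

For $p\in C_{-\nu}$, let $\rho_\nu(p)$ be the infimum of the $\rho>0$ such that $K_\nu(p)$ meets $\bar B(0,\rho)$ and
$$\forall x\in K_\nu(p)\setminus\bar B(0,\rho)\ \ \exists y\in K_\nu(p):\quad\|y\|<\|x\|,\quad\theta_\nu(y,p)\le\theta_\nu(x,p).$$

**Theorem 4.** *For every $\nu$, let $\theta_\nu$ be continuous, and quasiconvex in $x^\nu$. Let $K_\nu$ be closed and lower semi-continuous with non-empty convex values, and let $\rho_\nu$ be locally bounded. The following are equivalent.*

*(i) For all continuous maps $\varphi_\nu:C_{-\nu}\to C_{-\nu}$, the game with costs $\theta_\nu(x^\nu,\varphi_\nu(x^{-\nu}))$ and constraint maps $K_\nu\circ\varphi_\nu$ has an equilibrium.*

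*(ii) At most two of the functions $\rho_\nu$ are unbounded, and at most one escapes.*

*In particular, under (ii) the original game has an equilibrium.*

*Proof.* Let $\rho$ be admissible in the definition of $\rho_\nu(p)$, and let $\rho'\ge\rho$. Among the minimizers of $\theta_\nu(\cdot,p)$ on $K_\nu(p)\cap\bar B(0,\rho')$, one of least norm must lie in $\bar B(0,\rho)$. The minimum is thus independent of $\rho'$, so $Sol_\nu(p)$ meets $\bar B(0,\rho)$. Conversely, if $y\in Sol_\nu(p)$, every $\rho>\|y\|$ is admissible. Hence $\rho_\nu(p)=\operatorname{dist}(0,Sol_\nu(p))$.

The continuity assumptions make $Sol_\nu$ closed, and quasiconvexity makes its values convex. So $Sol_\nu$ is a block of radius $\rho_\nu$.

Take $G$ complete without loops. Conditions $(C_G)$ and $(C_G^+)$ then coincide. They hold if $|U|\le1$ and fail if $|U|\ge3$. If $|U|=2$, they hold exactly when one vertex of $U$ is path coercive. They are therefore equivalent to (ii), and Theorems 1(a) and 2 apply. □

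**Example 2.** For $\nu=1,2,3$, let $C_\nu=[0,\infty[$, $K_\nu\equiv C_\nu$ and
$$\theta_\nu(x)=\Big(x^\nu-s_\nu\big(\max_{i\ne\nu}x^i\big)\Big)^2,\qquad s_\nu(t)=4(1+t)\sin^2\Big(t+\frac{\nu\pi}3\Big).$$
All three players are path coercive, because $s_\nu$ has arbitrarily large zeros. At any $t$, the larger of any two values $s_\nu(t)$ is at least $1+t$. So the player with the largest strategy is always outbid by the best response of another player, and there is no equilibrium.

Theorem 5 of [4] uses a different radius, attached to the whole game with its constraints frozen. For continuously differentiable costs, convex in the player's own variable, put $K(\mu)=\prod_\nu K_\nu(\mu^{-\nu})$. That theorem requires all $K(\mu)$ to meet one ball, and asks for a bounded function $\mu\mapsto\rho_\mu$ such that
$$\forall u\in K(\mu)\setminus\bar B(0,\rho_\mu)\ \ \exists w\in K(\mu):\quad\|w\|<\|u\|,\quad\langle\nabla_\nu\theta_\nu(u),u^\nu-w^\nu\rangle\ge0\ \ \forall\nu.\tag{8}$$
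In contrast with Remark 1, the path condition is not enough here.

**Proposition 2.** *There is a two-player game without equilibrium that has the following properties.*

- *Its costs are continuously differentiable and convex in the player's own variable.*
- *Its constraint maps are closed and lower semi-continuous, with convex values having non-empty interior, and all $K(\mu)$ meet one ball.*
- *Condition (8) holds with a locally bounded function $\mu\mapsto\rho_\mu$ that does not escape.*

*Proof.* Let $Z\subseteq\mathbb R\times[-1,1]$ be the closure of the graph of the function equal to $0$ for $|t|<2\pi$ and to $\sin(1/\sin t)$ for $|t|>2\pi$, $t\notin\pi\mathbb Z$. As with the topologist's sine curve, no path in $Z$ crosses a line $t=k\pi$ with $|k|\ge2$. Hence every path in $Z$ is bounded.

The complement of $Z$ consists of an upper and a lower open region. Let $\beta=\min\{2,\operatorname{dist}(\cdot,Z)\}$ on the lower region, and $\beta=-\min\{2,\operatorname{dist}(\cdot,Z)\}$ elsewhere. Then $\beta$ is continuous and vanishes exactly on $Z$. Moreover $\beta(x)=-x_2$ for $\|x\|\le2$. Put
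$$\varepsilon(x)=\frac1{2+2\|x\|},\qquad\zeta(x)=(2+\beta(x),\varepsilon(x)).$$
For $y,z\in\mathbb R^2$, define
$$F(y,z)=(y_1-z_2\|y\|^2)\,y+(z_1-2)(-y_2,y_1)+\big(\max\{0,1-\|y\|^2\}\big)^2(1,0).$$
Player 1 chooses $x\in\mathbb R^2$ and player 2 chooses $(y,z)\in\mathbb R^4$, with
$$\theta_1=\tfrac12\|x-y-F(y,z)\|^2,\qquad K_1\equiv\mathbb R^2,$$
$$\theta_2=\tfrac12\|y-x\|^2+z_1+z_2,\qquad K_2(x)=\mathbb R^2\times(\zeta(x)+[0,\infty[^2).$$
The stated regularity properties hold, and every $K(\mu)$ meets $\bar B(0,5)$.

*There is no equilibrium.* At an equilibrium, $y=x$, $z=\zeta(x)$ and $F(x,\zeta(x))=0$. If $\|x\|\le2$, the first coordinate of $F(x,\zeta(x))$ equals
$$\|x\|^2(1-\varepsilon(x)x_1)+\big(\max\{0,1-\|x\|^2\}\big)^2>0.$$
If $\|x\|>2$, the equation forces $x\in Z$ and $x_1=\varepsilon(x)\|x\|^2$. But $x\in Z$ gives $|x_1|\ge\|x\|-1>\|x\|/2>\varepsilon(x)\|x\|^2$.

*Coercivity.* Fix $\mu$, with first player's component $\mu^1$. Suppose that $u=(x,y,z)\in K(\mu)$ admits no $w$ as in (8). Then $z=\zeta(\mu^1)$, since otherwise replacing $z$ by $\zeta(\mu^1)$ gives such a $w$.

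For a vector $a\neq0$, the set $\{a':\langle g,a-a'\rangle\ge0\}$ meets $B(0,\|a\|)$ unless $g$ is a negative multiple of $a$. Applying this separately to $x$ and to $y$ gives
$$x=s\,(y+F(y,z)),\qquad y=tx,\qquad\text{for some }s,t\in[0,1].$$
If $\|y\|>1$, it follows that $F(y,z)=\lambda y$ with $\lambda\ge0$. This forces $z_1=2$ and $y_1\ge z_2\|y\|^2$. In other words, $\mu^1\in Z$ and $\|y\|\le2+2\|\mu^1\|$.

Put $\kappa(R)=5+R+\max\{\|y+F(y,z)\|:\|y\|\le R,\ \|z\|\le5\}$. We have shown that (8) holds with
$$\rho_\mu=\begin{cases}\kappa(1)&\text{if }\mu^1\notin Z,\\ \kappa(2+2\|\mu^1\|)&\text{if }\mu^1\in Z.\end{cases}$$
This function is locally bounded. If it escaped along a path, then $\mu^1$ would eventually stay in $Z$ and tend to infinity, which is impossible. □
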